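# Demand-Private Multi-Access Coded Caching: The Exact Small-Cache Trade-off for $L=2$ and for $N\le L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $N\ge2$ files, $K$ users and $K$ caches, where each user reads $L$ cyclically consecutive caches and $2\le L<K$. No single user, even one that knows the library, may learn anything about the other demands. Known schemes either let every user decode the whole library or store key shares, most of which a user reads and discards. We show that these shares can also serve as cache content, and we prove a converse that limits the gain. This gives the exact optimal rate for large files, on an explicit interval of small cache sizes, when $L=2$ and when $N\le L$. For all parameters and all cache sizes $M$, the optimal rate is at most $K$ above, and at most $3L/2$ below, $N(1-M/M_1)^+$, where
$$M_1=\frac{1+\rho+\dots+\rho^{N-1}}{L},\qquad \rho=\frac{K(L-1)}{L(K-1)}.$$

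**Index Terms:** Coded caching, multi-access network, demand privacy, private information retrieval.

## I. Introduction

In coded caching [1], content stored before the demands are known allows one broadcast to serve several users. In the multi-access version [2], the $K$ caches lie on a cycle and each of the $K$ users reads $L$ consecutive caches.

The usual broadcasts reveal who requested which file. For dedicated caches ($L=1$), demand-private schemes were developed in [3]–[5], and exact trade-offs are known in several small-cache [6] and large-cache [7] regimes. Shared caches make privacy harder, because everything a user reads is also read by other users.

Namboodiri and Rajan [9] give two demand-private multi-access schemes. In their baseline scheme every user decodes the whole library, and the rate is $N-LM$. Their lifting construction, like that of Liang et al. [8], splits the privacy keys of [5] into shares. The shares of a user are placed in a *private set* of $\lceil\tau\rceil$ caches, where $\tau=(K-1)/(K-L)$. Neither paper gives a converse. For distributing keys alone, it follows from [10] that the optimal storage per cache is $\tau$ times the key size, and [11] gives an explicit cyclic encoder.

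A user therefore reads at least $L\tau$ symbols to obtain one symbol of key. Can the remaining symbols help it decode its file without exposing the other demands, and by how much? For $2\le L<K$ and the privacy condition of [9], we prove the following.

- Every scheme, linear or not, has rate at least $N(1-M/M_0)$, where $M_0$ is given by a linear recursion (Section III, Theorem 1).
- Two layered schemes use key shares as cache content (Section III-A, Theorems 2 and 3). For small caches, the first strictly improves on [8], [9] for every $N\ge2$.
- The bounds coincide on an explicit interval of small cache sizes if $L=2$ or $N\le L$ (Section III-B, Corollary 1).
- For all parameters, the slope of the trade-off at $M=0$ is determined within a factor $8/7$, and the whole trade-off within an additive gap of $K+3L/2$ (Section III-B, Corollary 2).

Our schemes store sums over all subsets of files and cancel the interference in one layer with the help of the next. This idea comes from the private information retrieval (PIR) schemes of Sun and Jafar [12], [13]. The induction on files in our converse follows their converses and the multi-message version in [14]. For dedicated caches, secret precoding of each file appears in [3], a connection with two-server PIR in [15], and layers indexed by subsets of users in [7]. In our setting the caches are filled before the demands are known, and every set of caches that must hide the other demands must also decode a file of its own.

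### A. Notations

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ is an indicator. User and cache indices are taken modulo $K$. The field size $q$ is a power of two. A *uniform* matrix has independent uniform entries in $\mathbb F_q$.

## II. System Model

A server holds $N\ge2$ independent uniform files $\mathbf W=(W_1,\dots,W_N)$ of $F$ bits each, and has private randomness. For $T\subseteq[N]$, let $W_T=(W_n)_{n\in T}$. User $U_k$ reads the caches with indices in $\mathcal L_k=\{k,\dots,k+L-1\}$, where $2\le L<K$.

In the *placement phase*, the server stores $Z_j$ in cache $j$. In the *delivery phase*, it privately learns the demands $\mathcal D_1,\dots,\mathcal D_K$ and broadcasts $X$. The demands are uniform on $[N]$ and independent of each other, of the files and of the server's randomness. As in [9], we require for every $k$ that
$$H(W_{\mathcal D_k}\mid Z_{\mathcal L_k},\mathcal D_k,X)=0, \tag{1}$$
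$$I(\mathcal D_{\tilde k};Z_{\mathcal L_k},\mathcal D_k,X,\mathbf W)=0, \tag{2}$$
where $\mathcal D_{\tilde k}$ lists the demands of the other users. Users do not collude.

Let $X_{\mathbf d}$ be the broadcast under the demand vector $\mathbf d$. Condition (2) says that the law of $(Z_{\mathcal L_k},X_{\mathbf d},\mathbf W)$ depends on $\mathbf d$ only through $d_k$. Our converse uses the presence of $\mathbf W$ in (2), so it is not claimed for the weaker definition in [8].

**Definition 1.** A pair $(M,R)$ is *achievable with demand privacy* if, for every $\epsilon>0$, there are a file size $F$ and a scheme satisfying (1) and (2) exactly, with caches of at most $(M+\epsilon)F$ bits and broadcasts of at most $(R+\epsilon)F$ bits. The least such $R$ is denoted by $R^*(M)$.

Running independent schemes on disjoint parts of the files (memory sharing) preserves (1) and (2), so $R^*$ is convex. Broadcasting the library achieves $(0,N)$.

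## III. Main Results

Throughout, let
$$g=K-L,\quad \tau=\frac{K-1}{g},\quad \rho=1-\frac1{L\tau},\quad \eta=\frac{g(L-1)}{L(g+1)},\quad \theta=\frac{L(K-1)}{K^2-L}.$$
Put $a_n=\min\{n,L-1\}$. Define $v_0=0$ and, for $n\ge1$,
$$(g+1)v_n=g+a_n+v_{n-a_n}+g\left(1-\tfrac1L\right)v_{n-1}. \tag{3}$$
In particular $v_1=1$. The results involve three cache sizes:
$$M_0=\frac{v_N}{L},\qquad M_1=\tau(1-\rho^N),\qquad M_2=\frac NK+\frac{g(g+1)}{K^2}(1-\eta^N).$$

**Theorem 1 (Converse).** For every $M\ge0$, we have $R^*(M)\ge N(1-M/M_0)$.

*Proof.* Consider a scheme with cache size $M$ and rate $R$, and measure entropies in units of $F$ bits. Any $i\le L-1$ consecutive caches are read by two different users. By (2), their joint law with $(X_{\mathbf d},\mathbf W)$ therefore does not depend on $\mathbf d$ at all. Hence the following averages are well defined:

- For $0\le i\le L-1$, let $y_{i,t}$ be the average of $H(Z_k,\dots,Z_{k+i-1},W_T\mid X_{\mathbf d})$ over $k$ and all sets $T$ of size $t$.
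- For $1\le t\le N$, let $u_t$ be the average of $H(Z_{\mathcal L_k},W_T\mid X_{\mathbf d})$ over $k$, all sets $T$ of size $t$, and $d_k\in T$.

Fix $1\le t\le N-1$. We derive two inequalities.

First, take $d_k\notin T$. By (1), the average of $H(Z_{\mathcal L_k},W_T\mid X_{\mathbf d})$ is then $u_{t+1}$. Thus $u_{t+1}-y_{L-1,t}$ is the average of
$$H(Z_{k+L-1}\mid Z_k,\dots,Z_{k+L-2},W_T,X_{\mathbf d}).$$
Keeping only the last $i-1$ caches in the conditioning bounds this average by $y_{i,t}-y_{i-1,t}$. Summing over $i\in[L-1]$ gives
$$y_{L-1,t}\ge\left(1-\tfrac1L\right)u_{t+1}+\tfrac1L\,y_{0,t}. \tag{4}$$

Second, let $t'=\min\{N,t+L-1\}$. Choose $k$ and $n\in T\subset T'$ uniformly, with $|T|=t$ and $|T'|=t'$. Let $U_k,\dots,U_{k+g}$ all request file $n$. Let the remaining $L-1$ users between them request every file in $T'\setminus T$. By (1) and the chain rule,
$$
\begin{aligned}
H(Z_{\mathcal L_k},W_{T'}\mid X_{\mathbf d})
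&\le H(Z_1,\dots,Z_K,W_T\mid X_{\mathbf d})\\
&\le H(Z_{\mathcal L_k},W_T\mid X_{\mathbf d})+\sum_{j=k+1}^{k+g}H(Z_{j+L-1}\mid Z_j,\dots,Z_{j+L-2},W_T,X_{\mathbf d}).
\end{aligned}
$$
Averaging gives $u_{t'}\le u_t+g(u_t-y_{L-1,t})$. Together with (4), this yields
$$(g+1)u_t\ge u_{t'}+g\left(1-\tfrac1L\right)u_{t+1}+\tfrac gL\,y_{0,t}. \tag{5}$$

Let $w=y_{0,N}/N$, so that $w\ge1-R/N$. Han's inequality gives $y_{0,t}\ge wt$, and clearly $u_N\ge wN$. We claim that
$$u_t\ge w\,(t-1+v_{N-t+1}),\qquad t\in[N].$$
This holds for $t=N$. Assume it for all indices above $t$, and put $m=N-t+1$. Then $u_{t+1}\ge w(t+v_{m-1})$ and $u_{t'}\ge w(t-1+a_m+v_{m-a_m})$. When $m\le L-1$, the latter is just $u_N\ge wN$. Substituting in (5) and using (3) proves the claim for $t$.

Finally, (1) gives $u_1\le LM$. Hence $LM\ge(1-R/N)v_N$. ∎

The next example shows how this bound can be met.

**Example 1.** Let $(K,L,N)=(3,2,2)$. Theorem 1 reads $16M+7R\ge14$.

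Split each file into 28 symbols. Each cache stores seven pairs of random linear combinations: three pairs involving only $W_1$, three involving only $W_2$, and one mixing both files. Thus $M=1/2$. For each of the seven positions, $U_k$ forms a key by adding the first symbol of that pair in cache $k$ to the second symbol of that pair in cache $k+1$. No other user sees both summands.

Suppose $U_1$ requests $W_1$. Let $i_1,i_2$ and $i_3,i_4$ be the $W_2$-parts of the mixed pairs in caches 1 and 2. Let $\kappa_1,\kappa_2,\kappa_3$ be the keys of $U_1$ that involve only $W_2$. The server sends
$$i_1+i_4,\qquad \kappa_1+i_1,\qquad \kappa_2+i_2,\qquad \kappa_3+i_3,$$
together with four fresh random combinations of $W_1$. To each other user, these look like four random combinations of each file. The server treats $U_2$ and $U_3$ in the same way, so $R=24/28=6/7$.

User $U_1$ recovers $i_1,\dots,i_4$ and cancels them. It then has $4+12$ combinations of $W_1$ from its caches and 12 from the broadcast. Over a large field, these determine $W_1$ with high probability, and Lemma 3 below removes the remaining error. The pair $(1/2,6/7)$ meets the converse. The schemes of [8], [9] need rate 1 at this cache size.

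### A. Layered Construction of Demand-Private Schemes

The construction has two parameters: the number $h$ of symbols in a group stored at a cache, and the number $b$ of key symbols that a user extracts per group. Part (a) of the next lemma, and its proof method, are a special case of the construction in [10].

**Lemma 1.** For all large $q$, in each of the following cases there are $b\times Lh$ matrices $A_1,\dots,A_K$ with the stated property. Here $z=(z_1,\dots,z_K)\in(\mathbb F_q^h)^K$.

(a) If $(h,b)=(K-1,g)$, the map $z\mapsto\big(z_{\mathcal L_k},(A_jz_{\mathcal L_j})_{j\ne k}\big)$ is bijective for every $k$.

(b) If $(h,b)=(g+1,K)$, the map $z\mapsto(A_jz_{\mathcal L_j})_{j\in J}$ is bijective for every set $J$ of $g+1$ users.

*Proof.* Any $s\ge1$ users together read at least $\min\{K,L+s-1\}$ caches. Indeed, if they all miss some cache, cutting the cycle there leaves $s$ distinct intervals of length $L$ on a path.

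Treat the entries of the $A_j$ as indeterminates. Each requirement says that a square matrix of zeros and distinct indeterminates is nonsingular. In (a), its columns belong to the caches outside $\mathcal L_k$. Its determinant is a nonzero polynomial if Hall's condition holds.

In (a), any $s\le K-1$ users other than $U_k$ read at least $\min\{g,s\}$ caches outside $\mathcal L_k$, and $sg\le(K-1)\min\{g,s\}$. In (b), $sK\le(g+1)(L+s-1)$ for $s\le g+1$. So Hall's condition holds in both cases. The product of the determinants is a nonzero polynomial, and it takes a nonzero value when $q$ is large. ∎

In both cases $b<Lh$ and $A_k$ has full row rank. Choose $B_k$, with $Lh-b$ rows, so that $A_k$ and $B_k$ stack to an invertible matrix.

**Layered placement.** Let $W_n\in\mathbb F_q^f$, where $f$ is chosen later. For $T\subseteq[N]$, put
$$x_T=g\,b^{|T|}(Lh-b)^{N-|T|},\qquad \sigma=\sum_{T\ni n}x_T=gb(Lh)^{N-1}.$$
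Then $b\,x_T=(Lh-b)\,x_{T\cup\{n\}}$ for $n\notin T$, and
$$\sum_{T\ne\emptyset}x_T=\frac{Lh\sigma}{b}\left(1-\Big(1-\frac b{Lh}\Big)^N\right). \tag{6}$$
For each nonempty $T$, cache $j$ stores
$$\sum_{n\in T}G_{j,T,n}W_n,$$
where the $G_{j,T,n}$ are independent uniform $hx_T\times f$ matrices. We call this *layer $T$* and regard it as $x_T$ groups of $h$ symbols.

Let $V_{k,T,n}$ collect the rows of $G_{j,T,n}$ for $j\in\mathcal L_k$, arranged in $x_T$ groups of $Lh$ rows. The matrices $A_k$ and $B_k$ act on such arrays group by group. Let $G_n$ be the stack of all $G_{j,T,n}$ with $j\in[K]$ and $T\ni n$.

Given the demands, define the $b\sigma\times Kh\sigma$ matrix $C_{k,n}$ by specifying, for each $T\ni n$, the block
$$(C_{k,n}G_n)_T=\begin{cases}A_kV_{k,T,n}, & d_k\in T,\\[2pt] A_kV_{k,T,n}+B_kV_{k,T\cup\{d_k\},n}, & d_k\notin T.\end{cases} \tag{7}$$
The two summands have the same size by the choice of $x_T$. The matrix $C_{k,n}$ depends on $\mathbf d$ only through $d_k$, and it uses only rows of $G_n$ that belong to caches in $\mathcal L_k$.

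**Lemma 2.** Let $m=d_k$. Suppose that, for some matrices $P_T$ and every nonempty $T$, user $U_k$ knows
$$X_{k,T}=\sum_{n\in T\setminus\{m\}}(C_{k,n}G_n)_TW_n+\mathbf 1\{m\in T\}\,P_TW_m .$$
Then it can compute $(A_kV_{k,T,m}-P_T)W_m$ and $B_kV_{k,T,m}W_m$ for all $T\ni m$. These are $Lh\sigma$ linear combinations of $W_m$ alone.

*Proof.* The user reads $Y_T=\sum_{n\in T}V_{k,T,n}W_n$ from its caches. Set $Y_\emptyset=0$ and $X_{k,\emptyset}=0$. For $T\ni m$ and $T'=T\setminus\{m\}$, equation (7) shows that the two quantities equal $A_kY_T-X_{k,T}$ and $B_kY_T+A_kY_{T'}-X_{k,T'}$. ∎

In a *random linear scheme*, the caches and the broadcast are linear functions of the library. Their coefficients are determined by a seed that is uniform on a finite set $\Omega$ and, for the broadcast, also by $\mathbf d$. The *view* of a user consists of the coefficient matrices of its caches and of the broadcast.

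**Lemma 3.** Suppose that for every $\epsilon>0$ there is a random linear scheme with $Mf$ symbols per cache and $Rf$ broadcast symbols such that, for all $k$ and $\mathbf d$:

(i) the law of the view of $U_k$ depends on $\mathbf d$ only through $d_k$;

(ii) with probability at least $1-\epsilon$, the linear combinations seen by $U_k$ determine $W_{d_k}$.

Then $(M,R)$ is achievable with demand privacy.

*Proof.* Split each file into $|\Omega|$ blocks, each consisting of $\ell$ vectors in $\mathbb F_q^f$. Assign the seeds to the blocks by a uniformly random bijection, and run the scheme on each block. Store and send the coefficients along with the data. Their relative cost vanishes as $\ell\to\infty$.

By (i), the sequence of views of $U_k$ is a uniformly random ordering of a multiset that depends only on $d_k$. This sequence is independent of $\mathbf W$, and together with $\mathbf W$ it determines everything that $U_k$ sees. So (2) holds.

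By (ii), $U_k$ fails on at most an $\epsilon$ fraction of the blocks, and it knows which ones. During placement, put an independent uniform string of $\lceil\epsilon F\rceil$ bits for $U_k$ in each cache in $\mathcal L_k$. During delivery, pad the failed blocks of $W_{d_k}$ to this length, add the $L$ strings, and send the result. Every other user misses one of these strings, so to it this message is uniform and independent of everything else in (2).

Now (1) and (2) hold exactly. The extra memory and rate tend to $L\epsilon$ and $K\epsilon$. ∎

A uniform square matrix is singular with probability less than $1/(q-1)$. So (ii) holds for large $q$ whenever $U_k$ obtains $f$ combinations of $W_{d_k}$ whose coefficient matrix is uniform.

**Theorem 2.** The pairs $\big(\theta M_1,(1-\theta)N\big)$ and $\big(M_1,K(1-\rho^N)\big)$ are achievable with demand privacy.

*Proof.* *Placement phase:* Use the layered placement with $(h,b)=(K-1,g)$, so that $1-b/(Lh)=\rho$. For the first pair, take $f=(Lh+Kb)\sigma=(K^2-L)\sigma$. For the second, take $f=Lh\sigma$. By (6), the cache sizes are $\theta M_1$ and $M_1$.

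*Delivery phase:* Put $Q_{k,n}=C_{k,n}G_n$ for $n\ne d_k$, and let $Q_{k,d_k}$ be a fresh uniform matrix of the same size.

For the first pair, send $Q_{k,n}W_n$ for all $k$ and $n$. The rate is $NKb\sigma/f=(1-\theta)N$.

For the second pair, send $\sum_{n\in T}(Q_{k,n})_TW_n$ for all $k$ and all nonempty $T$. By (6), the rate is $K(1-\rho^N)$.

*Demand privacy:* Fix $k$ and $\mathbf d$. We claim that the matrices
$$V_{k,T,n}\ \ (n\in T\subseteq[N]),\qquad Q_{j,n}\ \ (j\ne k,\ n\in[N]),\qquad Q_{k,d_k} \tag{8}$$
are independent and uniform.

Expose the layers in order of decreasing $|T|$, and condition on all the randomness of the earlier layers. By Lemma 1(a), the matrices $V_{k,T,n}$ and $A_jV_{j,T,n}$, for $j\ne k$ and $n\in T$, are independent and uniform. By (7), each block $(Q_{j,n})_T$ is either fresh or equal to $A_jV_{j,T,n}$ plus a matrix fixed by the conditioning. So the blocks of (8) in layer $T$ are conditionally independent and uniform, which proves the claim.

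The rest of the view consists of the $Q_{k,n}$ with $n\ne d_k$. These are functions of (8) and $d_k$, so condition (i) holds.

*Decodability:* Under either delivery, Lemma 2 applies with $P_T=(Q_{k,d_k})_T$ and gives $Lh\sigma$ combinations of $W_{d_k}$. The first delivery also supplies the $Kb\sigma$ combinations $Q_{j,d_k}W_{d_k}$, $j\in[K]$. In both cases there are $f$ combinations. Their coefficient matrix is uniform, by the claim and because $A_k$ and $B_k$ stack to an invertible matrix. Lemma 3 now applies. ∎

**Remark 1.** The lifted schemes of [8], [9] use memory at least $M'+\tau(1-LM'/N)$ for some $M'\in[0,N/L]$, which is at least $\min\{\tau,N/L\}$. So these schemes, the baseline scheme and their convex combinations all satisfy
$$R\ge N\left(1-\frac{M}{\min\{\tau,N/L\}}\right).$$
Since $M_1<\min\{\tau,N/L\}$, Theorem 2 with memory sharing is strictly better for all $0<M\le\theta M_1$.

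The next scheme is suited to small libraries. It uses fewer layered symbols per key and protects the keys with additional combinations of single files.

**Theorem 3.** The pair $\big(\frac LKM_2,\ \frac gKN\big)$ is achievable with demand privacy.

*Proof.* *Placement phase:* Use the layered placement with $(h,b)=(g+1,K)$, so that $1-b/(Lh)=\eta$. Take $f=K^2h\sigma/g$. In addition, cache $i$ stores $S_{i,n}W_n$ for every $n$, where the $S_{i,n}$ are independent uniform matrices with
$$Lh\sigma/g=(L-1)\sigma+K\sigma/g$$
rows. By (6), the cache size is $LM_2/K$.

*Delivery phase:* The server treats the files independently. Fix $n$ and write $C_k=C_{k,n}$. Let $\mathcal E_i\subseteq\mathbb F_q^{Kh\sigma}$ be the coordinate subspace corresponding to the rows of $G_n$ in cache $i$. It has dimension $h\sigma$.

Any $g+1$ of the $C_k$ stack to an invertible matrix. Indeed, when the layers are ordered by size, (7) makes the stack block triangular, and Lemma 1(b) makes its diagonal blocks invertible.

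The users that do not read cache $i$ form the set $J_i=\{i+1,\dots,i+g\}$. The space
$$\mathcal N_i=\bigcap_{k\in J_i}\ker C_k$$
has dimension $K\sigma$ and contains $\mathcal E_i$. Split the identity matrix of order $K\sigma$ into $g$ equal column blocks $E_1,\dots,E_g$. For each $i$, the server independently draws:

- a matrix $\Gamma_i$ with $(L-1)\sigma$ columns, uniformly among those whose columns span a complement of $\mathcal E_i$ in $\mathcal N_i$;
- a matrix $\Delta_i$ with $K\sigma/g$ columns, uniformly subject to $C_{i+r}\Delta_i=\mathbf 1\{d_{i+r}=n\}E_r$ for all $r\in[g]$.

The second system is solvable because $C_{i+1},\dots,C_{i+g}$ jointly have full row rank. The server sends $Q_nW_n$, where
$$Q_n=G_n+\sum_{i\in[K]}[\Gamma_i\ \ \Delta_i]\,S_{i,n}.$$
The rate is $NKh\sigma/f=Ng/K$.

*Demand privacy:* We first show that, for every $k$,
$$\sum_{i\notin\mathcal L_k}\mathcal N_i=\ker C_k. \tag{9}$$
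For a set $I$ of at most $g+1$ users, the space $\mathcal N(I)=\bigcap_{j\in I}\ker C_j$ has codimension $|I|K\sigma$. Let $I$ be a nonempty cyclic interval with $|I|<g$, and let $I'$ and $I''$ extend it by one user on the left and on the right. Counting dimensions gives $\mathcal N(I)=\mathcal N(I')+\mathcal N(I'')$. Starting from $I=\{k\}$ and repeating this step, we reach the intervals of length $g$ that contain $k$. These are the sets $J_i$ with $i\notin\mathcal L_k$, which proves (9).

Now condition on all the $\Gamma_i$ and $\Delta_i$ and on the cache coefficients seen by $U_k$. The caches outside $\mathcal L_k$ contribute to $Q_n$ a matrix whose columns are independent and uniform on
$$\sum_{i\notin\mathcal L_k}\big(\mathcal N_i+\operatorname{colspan}\Delta_i\big).$$
By (9) and the constraints on the $\Delta_i$, this space is all of $\mathbb F_q^{Kh\sigma}$ if $d_k=n$, and is $\ker C_k$ otherwise. Thus $Q_n$ is uniform if $d_k=n$. If $d_k\ne n$, it is uniform subject to
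$$C_kQ_n=C_kG_n+\sum_{i\in\mathcal L_k}[C_k\Gamma_i\ \ C_k\Delta_i]\,S_{i,n}. \tag{10}$$

For $i\in\mathcal L_k$ we have $k\notin J_i$, so $C_k$ maps $\mathcal N_i$ bijectively onto $\mathbb F_q^{K\sigma}$. Hence $C_k\Delta_i$ is uniform, and $C_k\Gamma_i$ is uniform among the matrices whose columns span a complement of $C_k\mathcal E_i$. These matrices are independent of each other and of the cache coefficients, and their laws depend only on $d_k$. Also, $C_kG_n$ is determined by $d_k$ and the cache coefficients of $U_k$. So condition (i) holds.

*Decodability:* For $n\ne d_k$, equation (10) shows that $U_k$ can compute $C_{k,n}G_nW_n$ from $Q_nW_n$ and its caches. For $m=d_k$, Lemma 2 with $P_T=0$ then gives $V_{k,T,m}W_m$ for all $T\ni m$. The user also has $S_{i,m}W_m$ for $i\in\mathcal L_k$, and it has $Q_mW_m$. The number of combinations is
$$Lh\sigma+L^2h\sigma/g+Kh\sigma=f.$$
Their coefficient matrix is uniform, since $Q_m$ is uniform given the user's cache coefficients. Lemma 3 now applies. ∎

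### B. Optimality of the Schemes

**Corollary 1.** (a) If $L=2$, then for all $K\ge3$ and $N\ge2$,
$$R^*(M)=N\Big(1-\frac M{M_1}\Big)\quad\text{for } 0\le M\le\frac{2(K-1)}{K^2-2}\,M_1,$$
where $M_1=\frac{K-1}{K-2}\big(1-(\frac K{2K-2})^N\big)$.

(b) If $2\le N\le L<K$, then
$$R^*(M)=N\Big(1-\frac M{M_2}\Big)\quad\text{for } 0\le M\le\frac LK\,M_2.$$

*Proof.* For $L=2$, recursion (3) reduces to $v_n=1+\rho v_{n-1}$, so $M_0=M_1$.

For $1\le n\le L$, we have $a_n+v_{n-a_n}=n$, so (3) becomes $v_n=\frac{g+n}{g+1}+\eta v_{n-1}$. Using $1-\eta=\frac K{L(g+1)}$, one checks that the solution is
$$v_n=\frac{Ln}K+\frac{Lg(g+1)}{K^2}(1-\eta^n).$$
Hence $M_0=M_2$ when $N\le L$.

In both cases, Theorem 1 is met by memory sharing between $(0,N)$ and the first pair of Theorem 2 or the pair of Theorem 3. ∎

For the remaining parameters, $M_0$ and $M_1$ are close.

**Lemma 4.** Let $c=\frac{(L-1)(L-2)}{2(K-1)}$. Then
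$$1\le\frac{M_1}{M_0}\le1+\min\Big\{\frac17,\frac{L(K-L)}{K^2}\Big\},\qquad N\Big(1-\frac{M_0}{M_1}\Big)\le3c.$$

*Proof.* Put $p=1-\rho=\frac g{L(K-1)}$, $s_n=(1-\rho^n)/p$ and $e_n=s_n-v_n$. Then $M_1=s_N/L$. Fix $n\ge1$ and write $a=a_n$. We have
$$g\left[s_n-1-\left(1-\tfrac1L\right)s_{n-1}\right]=(L-1)(1-\rho^{n-1}),\qquad s_n-s_{n-a}-a=\sum_{i=1}^{L-1}\big(\rho^{(n-i)^+}-1\big).$$
Adding these identities and subtracting (3) gives
$$(g+1)e_n=\delta_n+e_{n-a}+g\left(1-\tfrac1L\right)e_{n-1},\qquad \delta_n=\sum_{i=1}^{L-1}\big(\rho^{(n-i)^+}-\rho^{n-1}\big). \tag{11}$$
The $i$-th term of $\delta_n$ lies between $0$ and $p\rho^{n-a}(\min\{i,a\}-1)$. Therefore $e_n\ge0$, and
$$\delta_n\le p\rho^{n-a}(a-1)\left(L-1-\tfrac a2\right)\le\tfrac gL\,c\,\rho^{n-a}. \tag{12}$$

For the first assertion, (12) and $\frac{a-1}{K-1}\le\frac aK$ give
$$\frac{\delta_n}{g+a}\le\frac{ga\,(1-\frac a{2L})}{(g+L)(g+a)}.$$
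The right side is at most $gL/K^2$, because $a/(g+a)\le L/K$. Also $(g+L)(g+a)\ge4g\sqrt{La}$. With $x=a/L$, the right side is therefore at most
$$\tfrac14\sqrt x\,(1-x/2)\le\tfrac16\sqrt{2/3}<\tfrac17 .$$
Comparing (11) with (3), induction gives $e_n\le\min\{1/7,\,gL/K^2\}\,v_n$.

For the second assertion, (11) and (12) give $e_n\le c$ by induction. We next show by induction that $ne_n\le2c/p$. Multiplying (11) by $n$ gives
$$(g+1)\,ne_n\le\Big(g+1-\frac gL\Big)\frac{2c}p+c(a+g)+n\delta_n .$$
Here $a+g\le K-1=g/(Lp)$. Since $ap\le1$, we also have $n\rho^{n-a}\le n/(1+(n-a)p)\le1/p$. So each of the last two terms is at most $gc/(Lp)$, which closes the induction.

Finally, $s_N\ge N/(1+Np)$, and hence
$$N(1-M_0/M_1)=Ne_N/s_N\le e_N+pNe_N\le3c. \qquad ∎$$

**Corollary 2.** For all $2\le L<K$, $N\ge2$ and $M\ge0$,
$$N\Big(1-\frac M{M_1}\Big)^+-\frac{3(L-1)(L-2)}{2(K-1)}\ \le\ R^*(M)\ \le\ N\Big(1-\frac M{M_1}\Big)^++K.$$
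The subtracted term is less than $3L/2$. Moreover, the magnitude of the slope of $R^*$ at $M=0$ lies between $N/M_1$ and $\frac87N/M_1$.

*Proof.* For the upper bound, share memory between $(0,N)$ and the second pair of Theorem 2. The lower bound follows from Theorem 1 and Lemma 4, since
$$(1-M/M_1)^+-(1-M/M_0)^+\le1-M_0/M_1.$$
By Theorem 1 and the first pair of Theorem 2, the magnitude of the slope at $0$ lies between $N/M_1$ and $N/M_0$. Lemma 4 bounds their ratio. ∎

**Example 2.** Let $L=K-1$ and $N=L^2$, so that $\tau=N/L=L$. Then
$$M_1=L\big(1-(1-1/N)^N\big),$$
which is about $0.632L$ for large $L$. At this cache size, Theorem 2 gives a rate of at most $\sqrt N+1$. By Remark 1, the schemes of [8], [9] need a rate of at least $N(1-1/N)^N$, which is about $N/e$. By Corollary 2, every scheme with cache size $(1-\epsilon)M_1$ has rate at least $\epsilon N-\frac32\sqrt N$.

## IV. Conclusion

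The key shares that protect demands in a multi-access network can also carry useful content. When $N$ is much larger than $K$, the optimal rate falls from $N$ along a straight line, up to an $O(K)$ term, until the cache size reaches $M_1=(1+\rho+\dots+\rho^{N-1})/L$. This geometric sum has the same form as the optimal download cost in PIR. It is smaller than both the memory $N/L$ at which the baseline rate vanishes and the size of a private set.

The small-cache trade-off is determined exactly for $L=2$ and for $N\le L$. For $L\ge3$ and $N>L$, we determine the initial slope only within a factor $8/7$, and its exact value remains open. Our schemes also need very large files, and it would be useful to achieve the same rates with moderate subpacketization.
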